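# Tight Bulow–Klemperer Theorems without Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bulow–Klemperer theorem says that a second-price auction with one extra bidder earns at least as much as the optimal auction. It assumes i.i.d. values from a regular distribution, and without regularity no fixed number of extra bidders is enough. Can competition still replace auction design when the values are only assumed to be independent with finite expectation?

We show that it can, and we determine how much competition is needed. Let $\kappa=\min_{x>0}x/\mathbb P[\mathrm{Poisson}(x)\ge2]=3.3509\ldots$ In every matroid market, the VCG auction earns the *full* optimal revenue once each bidder is replaced by a suitable random number of copies, with expectation at most $\kappa+2$. Equivalently, dividing recruiting costs by $\kappa+2$ is worth at least as much as switching from VCG to the optimal mechanism. This constant is best possible, already for two bidders and one item. The tight factor is $4.3648\ldots$ for many i.i.d. bidders and $\Theta(d)$ for additive bidders with $d$ independent items. For bipartite matchings, no constant suffices.

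When the distribution is fixed and the market grows, randomization is unnecessary. For every distribution with finite expectation, the second-price auction with $(\kappa+o(1))n$ bidders earns at least as much as the optimal auction with $n$ bidders for infinitely many $n$. Here $\kappa$ is best possible, and "infinitely many" cannot be replaced by "all large".

## 1 Introduction

A basic question in auction theory is whether a seller gains more from a better mechanism or from more bidders. Let $X_1,\dots,X_n$ be non-negative i.i.d. values drawn from a distribution $F$ with finite expectation, and let $M_\ell(n)=M_\ell^F(n)$ be the expectation of the $\ell$-th largest, taken to be zero if $n<\ell$. The second-price auction earns $M_2(n)$. Write $\mathrm{OPT}(n)$ for the revenue of the optimal auction [19]. Bulow and Klemperer [3] proved that

$$M_2(n+1)\ge \mathrm{OPT}(n)$$

whenever $F$ is *regular*, that is, whenever the revenue of a posted price is concave in the probability of sale.

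Regularity cannot simply be dropped. If the value is $1/\eta$ with probability $\eta$ and zero otherwise, then $\mathrm{OPT}(1)=1$, while $M_2(m)\le m^2\eta$. Fixing $F$ and letting the market grow does not remove the difficulty. Correa, Mallmann-Trenn and Romero [6] show that, for fixed $\ell\ge2$ and increasing $g$, some distribution with finite expectation has $M_\ell(n)=\Omega(g(n))$ if and only if $\sum_n g(n)/n^2<\infty$. Second-price revenue is therefore never $\Omega(n/\log n)$, whereas optimal revenue can be (Appendix A.10).

Their work also shows that $M_2(n)$ can be far larger at some market sizes than this threshold suggests. Thus the second-price auction may need the *right* number of bidders rather than many more. In the example above, inviting about $1.79/\eta$ bidders with probability about $1.87\eta$, and nobody otherwise, earns revenue $1$ with only $3.35$ bidders in expectation.

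In this paper, we prove that choosing the market size always recovers the full optimal revenue, with a constant-factor increase in the expected number of bidders. This holds for arbitrary independent values and under any matroid constraint, and we find the optimal constant. For a fixed $F$, we also find the optimal factor by which a deterministic market must grow for the comparison to hold infinitely often.

The auction uses no reserve prices and no information about the distributions. The choice of market size does use such information, and it must. In the example, a random size $N$ with finite mean that does not depend on $\eta$ earns at most $\mathbb E[\min\{N,N^2\eta\}]$, which tends to zero with $\eta$.

### 1.1 Additional Related Work

For regular values, the Bulow–Klemperer theorem extends to matroids with i.i.d. bidders [11], and its multi-unit version is refined in [1]. The closest earlier result to ours is by Hartline and Roughgarden [16], whose model of copies we use. For non-identical *regular* values in a matroid, they show that VCG with two copies of every bidder earns *half* of the optimal revenue. For one item, Fu, Liaw and Randhawa [14] obtain a constant fraction with a single duplicate, chosen according to the distributions.

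Beyond regularity, Sivan and Syrgkanis [21] give approximations for mixtures of regular distributions by recruiting from each component. Feng and Jin [13] treat quasi-regular distributions, and note that a fixed number of duplicates gives no guarantee for general ones. Huang [17] proves a Bulow–Klemperer theorem for bundling with one original bidder, with an additive error measuring irregularity. For several items, the number of extra bidders that VCG needs has been studied for i.i.d. bidders with regular values [12, 2, 9]. To our knowledge, no earlier result recovers the full optimal revenue with VCG for arbitrary distributions.

The growth of $M_1(n)$ for a fixed distribution was determined in [10, 7]. Our large-market criterion follows Correa, Livanos, Pizarro and Verdugo [5], who use it for dynamic pricing under an extreme value condition. Auctions with recruiting costs are studied in [8, 22].

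We borrow two ideas. The caps in Section 2 are a form of Weitzman's index [23], which is applied to virtual values in [8] and expressed through capped values in [18]. Our treatment of several items uses the decomposition by favorite item from [15, 4].

**Applications**

1. **Recruiting versus design.** Corollary 1 bounds the value of optimal auction design by the value of a constant-factor reduction in recruiting costs, with no assumption on the shape of demand.
2. **Bounding optimal revenue from second-price data.** Theorem 2 gives $\mathrm{OPT}(n)\le\widehat M_2(4.365n+2)$, where $\widehat M_2$ is the least concave majorant of $M_2$. This requires no estimate of virtual values.
3. **Guarantees in large markets.** By Corollary 2, the second-price auction earns more than $29.8\%$ of the optimal revenue at infinitely many market sizes, for every fixed distribution with positive finite mean.

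### 1.2 Overview of our Results

Let $\psi(x)=1-(1+x)e^{-x}$ and $\kappa=\min_{x>0}x/\psi(x)$. The minimizer $\lambda=1.7932\ldots$ solves $e^\lambda=1+\lambda+\lambda^2$, and

$$\kappa=3.3509\ldots,\qquad \psi(\lambda)=\lambda/\kappa>1/2,\qquad \psi'(\lambda)=1/\kappa. \tag{1}$$

The table gives the factor by which the number of bidders must grow for VCG to earn the full optimal revenue.

| Setting | Market size | Tight factor | Result |
|---|---|---|---|
| Matroid, non-identical bidders | random | $\kappa+2=5.3509\ldots$ | Theorem 1 |
| One item, many i.i.d. bidders | random | $4.3648\ldots$ | Theorem 2 |
| $d$ items, non-identical additive bidders | random | $\Theta(d)$ | Theorem 3 |
| Bipartite matchings | random | unbounded | Proposition 6 |
| One item, fixed $F$, infinitely many $n$ | deterministic | $\kappa=3.3509\ldots$ | Theorem 4 |

Our analysis splits each value at a cap. Section 2 shows that no mechanism earns more than the welfare below the caps plus the posted-price profit above them. Section 3 shows how VCG collects both parts. Below the caps, we recruit two copies of everybody and reinforce one greedily chosen independent set. Above the caps, the reinforcements pay for their own recruitment. Section 4 combines these bounds, and Section 5 treats fixed distributions.

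## 2 Reducing to Capped Values

A *market* has $n$ bidders and $d$ items. Bidder $i$ has value $v_{ij}\ge0$ for item $j$, and values add across items. All $v_{ij}$ are independent with finite expectation. The sets of bidders that can simultaneously receive item $j$ form a downward-closed family $\mathcal I_j$. In a *matroid market*, each $\mathcal I_j$ is a matroid. Unless stated otherwise $d=1$, and we omit $j$. Let $\mathrm{OPT}$ be the supremum of the expected revenue over Bayesian incentive compatible, interim individually rational mechanisms.

For $N\in\mathbb Z_{\ge0}^n$, the *enlarged market* has $N_i$ independent copies of bidder $i$ in total, called the bidders of *type* $i$. As in [16], a set of copies can receive item $j$ if their types are distinct and form a set in $\mathcal I_j$. The VCG auction maximizes welfare and charges each bidder the loss she imposes on the others. We denote its expected revenue in the enlarged market by $\mathrm{VCG}(N)$. For a single unit of one item, it is the second-price auction. A random $N$ is always independent of the values, but its coordinates may be correlated.

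**Definition 1.** For a value $X$ and a *cap* $a\ge0$, let

$$b(a)=\max_{p\ge a}\,(p-a)\,\mathbb P[X\ge p].$$

We write $b_{ij}$ for this function when $X=v_{ij}$. The *capped welfare* for caps $a=(a_{ij})$ is

$$W(a)=\sum_{j=1}^d\mathbb E\Big[\max_{I\in\mathcal I_j}\sum_{i\in I}\min\{v_{ij},a_{ij}\}\Big].$$

The maximum defining $b(a)$ is attained, since the objective is upper semicontinuous and vanishes at infinity. We call a maximizer an *optimal price* for $a$. The function $b$ is non-increasing and $1$-Lipschitz, and $b(a)\le\mathbb E[(X-a)^+]\to0$ as $a\to\infty$.

**Proposition 1** (Proof in Appendix A.1). *If $\mathbb P[v_{ij}>a_{ij}]\le\eta$ for all $i,j$, then*

$$\mathrm{OPT}\le W(a)+\big(1+(d-1)\eta\big)\sum_{i,j}b_{ij}(a_{ij}).$$

*In particular, for $d=1$ and any caps, $\mathrm{OPT}\le W(a)+\sum_i b_i(a_i)$.*

The next lemma replaces a constraint on the expected number of bidders by a cost per bidder. We will choose the caps according to these costs.

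**Lemma 2** (Proof in Appendix A.2). *Fix $z\in\mathbb R_{\ge0}^n$ and $w\in\mathbb R$. Suppose that for every $c\in\mathbb R_{>0}^n$ there is a deterministic $N$ with*

$$\mathrm{VCG}(N)-c\cdot N\ge w-c\cdot z.$$

*Then there is a random $N$ with $\mathbb E[N_i]\le z_i$ for all $i$ and $\mathbb E[\mathrm{VCG}(N)]\ge w$.*

## 3 Revenue of VCG in the Enlarged Market

In this section, we show that VCG can collect all of the capped welfare as revenue. Write

$$s(m,q)=\mathbb P[\mathrm{Binomial}(m,q)\ge2],$$

which is non-decreasing in both arguments. Given caps in a matroid market, the *greedy set* $I$ is obtained by scanning the types with $a_i>0$ in non-increasing order of $a_i$, adding each one that preserves independence.

**Proposition 3** (Proof in Appendix A.3). *Consider a matroid market with caps $a$ and greedy set $I$. Suppose that $N_i\ge2$ for all $i$, and that $s(N_i-2,\mathbb P[v_i\ge a_i])\ge1/2$ for all $i\in I$. Then, for any prices $p_i\ge a_i$,*

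$$\mathrm{VCG}(N)\ge W(a)+\sum_{i\in I}(p_i-a_i)\,s\big(N_i,\mathbb P[v_i\ge p_i]\big).$$

For a single unit, the reason is the following. Fix a level below the largest cap, and let $f$ be the probability that no capped value in the original market exceeds it. Two copies of the market fail to produce two such values with probability at most $2f$. The remaining bidders repair this failure with probability at least $1/2$, which brings it back to $f$. The proof carries out this argument for matroid ranks.

The next lemma determines how many copies to add for a type in $I$.

**Lemma 4** (Proof in Appendix A.4). *Let $q\in(0,1]$ and $m=\lceil\lambda/q\rceil$. Then*

$$s(m,q)\ge\frac12\qquad\text{and}\qquad s(m+2,q)\ge\frac{mq}{\kappa}.$$

For i.i.d. bidders, a single binomial inequality is enough to collect the capped welfare.

**Lemma 5** (Proof in Appendix A.5). *Let $m\ge n\ge1$, $k\ge1$, $0\le a\le p$ and $0<q\le\mathbb P[X_1\ge p]$. Suppose that*

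$$k\,\mathbb P[\mathrm{Binomial}(m,q)>k]\ge\mathbb E[\min\{k,\mathrm{Binomial}(n,q)\}]. \tag{2}$$

*Then*

$$kM_{k+1}(m)\ge W(a)+(p-a)\,k\,\mathbb P[\mathrm{Binomial}(m,q)>k],$$

*where $W(a)$ is the capped welfare of $n$ i.i.d. bidders with common cap $a$, of whom at most $k$ can win.*

## 4 Main Result

Given a cost $c_i$ per bidder of type $i$, we choose the cap so that $b_i(a_i)=\kappa c_i$ whenever possible. With this choice, Lemma 4 makes the revenue above the cap cover the cost of the reinforcements, however many there are.

**Theorem 1** (Proof in Appendix A.6). *Consider any matroid market with $d=1$ and independent values of finite expectation.*

*(a) For every $c\in\mathbb R_{>0}^n$, there is a deterministic $N$ with*

$$\mathrm{VCG}(N)-c\cdot N\ge\mathrm{OPT}-(\kappa+2)\sum_i c_i.$$

*(b) There is a random $N$ with*

$$\mathbb E[N_i]\le\kappa+2\ \text{ for all } i\qquad\text{and}\qquad\mathbb E[\mathrm{VCG}(N)]\ge\mathrm{OPT}.$$

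*Neither statement holds with a constant smaller than $\kappa+2$, even for two bidders competing for a single unit.*

Let $\mathrm{OPT}(N)$ be the optimal revenue of the enlarged market. This is again a matroid market, so we can apply part (a) to it with cost $c_i/(\kappa+2)$ for every bidder of type $i$. The result compares two sellers who each choose whom to recruit, and it involves no randomization.

**Corollary 1.** *In the setting of Theorem 1, for all recruiting costs $c\in\mathbb R_{>0}^n$,*

$$\sup_N\Big\{\mathrm{VCG}(N)-\frac{c\cdot N}{\kappa+2}\Big\}\ \ge\ \sup_N\big\{\mathrm{OPT}(N)-c\cdot N\big\}.$$

This inequality in turn implies part (a), so its constant is also optimal.

In the symmetric setting of Bulow and Klemperer, the tight constant is smaller. Define

$$\rho=\max_{x\ge\lambda}\frac{x-\kappa\psi(x)}{x-\ln(1+x)}=1.0138\ldots$$

The maximum exists because the ratio is continuous, exceeds $1$ for large $x$, and tends to $1$.

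**Theorem 2** (Proof in Appendix A.7). *For every $F$ with finite expectation and every $n$, there is a random integer $N\ge0$ with*

$$\mathbb E[N]\le(\kappa+\rho)n+2\qquad\text{and}\qquad\mathbb E[M_2^F(N)]\ge\mathrm{OPT}(n).$$

*The coefficient $\kappa+\rho$ cannot be lowered, even if the additive term is replaced by $o(n)$.*

The method also applies to several items, where optimal mechanisms may use bundles and lotteries. Different items can require very different market sizes, which forces a linear dependence on their number.

**Theorem 3** (Proof in Appendix A.8). *In every matroid market with $d$ items, there is a random $N$ with $\mathbb E[N_i]\le9d$ for all $i$ and $\mathbb E[\mathrm{VCG}(N)]\ge\mathrm{OPT}$. No bound smaller than $\kappa d$ is possible, even for one bidder.*

Finally, Theorem 1 fails already for the intersection of two matroids.

**Proposition 6** (Proof in Appendix A.9). *For every $K\ge1$, there is a market with bounded values, whose bidders are the edges of an even cycle and whose feasible sets are its matchings, in which $\mathbb E[\mathrm{VCG}(N)]<\mathrm{OPT}$ whenever $\mathbb E[N_i]\le K$ for all $i$.*

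## 5 Asymptotic Behavior for a Fixed Distribution

We now fix the distributions and require the number of bidders to be deterministic. There are $d$ items with $k$ units each. Bidders are i.i.d., want at most one unit of each item, and have independent additive values drawn from $F_1,\dots,F_d$. Any $k$ bidders can receive a given item, so VCG with $m$ bidders earns

$$V(m)=k\sum_{j=1}^dM_{k+1}^{F_j}(m).$$

Let $\mathrm{OPT}(n)$ be the optimal revenue with $n$ bidders, and define

$$m(n)=\inf\{m:V(m)\ge\mathrm{OPT}(n)\},\qquad \kappa_k=\min_{x>0}\frac{x}{k\,\mathbb P[\mathrm{Poisson}(x)>k]}.$$

Markov's inequality gives $\kappa_k\ge1$. The first values are $\kappa_1=\kappa$, $\kappa_2\approx2.57$ and $\kappa_3\approx2.27$. The number $k\kappa_k$ is also the threshold for the appearance of a $(k+2)$-core in a random graph [20].

**Theorem 4** (Proof in Appendix A.10). *Suppose that $F_1,\dots,F_d$ have finite expectation and that at most $r$ of them are distinct. Then*

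$$\liminf_{n\to\infty}\frac{m(n)}n\le r\kappa_k.$$

*For all $k\ge1$ and $1\le r\le d$, there are such distributions for which equality holds and $\limsup_n m(n)/n=\infty$.*

For a single unit, the theorem says that every $F$ with finite expectation and every $\varepsilon>0$ satisfy

$$M_2^F\big(\lceil(\kappa+\varepsilon)n\rceil\big)\ge\mathrm{OPT}(n)\quad\text{for infinitely many }n.$$

The same factor works for any number of identically distributed items. The extremal examples are escalator distributions in the sense of [6].

The ratio $\mathrm{OPT}(n)/n$ is non-increasing. Indeed, given a mechanism for a larger market, we can keep the $n$ bidders with the largest expected payments and simulate the others. Hence $V(m)\ge\mathrm{OPT}(n)$ with $m\ge n$ implies $V(m)\ge(n/m)\mathrm{OPT}(m)$. Together with the estimates (9) and (10) in Appendix A.10, this gives the following.

**Corollary 2.** *In the setting of Theorem 4, unless all values are almost surely zero,*

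$$\limsup_{n\to\infty}\frac{V(n)}{\mathrm{OPT}(n)}\ge\frac1{r\kappa_k},$$

*and this bound is attained. For the second-price auction it equals $1/\kappa=0.2984\ldots$*

## 6 Conclusion and Future Work

Competition can replace optimal auction design without any regularity assumption, provided the seller can choose the market size. We have determined the exact cost for matroids, for i.i.d. bidders, and for fixed distributions in large markets.

For $d$ items, the optimal constant in Theorem 3 lies between $\kappa d$ and $9d$, and its value remains open. It would also be interesting to treat unit-demand bidders, for whom VCG does not separate across items. Finally, our random market sizes can have large variance, and the example in the introduction shows that this is unavoidable. One may ask which weak assumptions on the distributions allow the variance to be controlled.

## A Technical Appendix

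Some elementary binomial estimates used below are collected in Lemma 7 (Appendix A.11).

### A.1 Proof of Proposition 1

*Proof.* Fix a mechanism and a bidder, and drop her index. Let $x_j(v)\in[0,1]$ be her interim allocation of item $j$, let $t(v)$ be her interim payment, and let $U(v)=v\cdot x(v)-t(v)\ge0$. Put $z_j=v_j-a_j$ and

$$G=t(v)-\sum_jx_j(v)\min\{v_j,a_j\}=\sum_jx_j(v)z_j^+-U(v).$$

By feasibility, the expectations of $\sum_jx_j\min\{v_j,a_j\}$, summed over all bidders, total at most $W(a)$. It therefore suffices to prove

$$\mathbb E[G]\le(1+(d-1)\eta)\sum_jb_j(a_j).$$

By incentive compatibility and individual rationality, $U(v)=\max\{0,\sup_{v'}(v\cdot x(v')-t(v'))\}$. Use this formula to extend $U$ to all non-negative vectors. Fix $j$ and $v_{-j}$, and let $f_j(z)=U(a_j+z,v_{-j})$ for $z\ge0$. This function is non-negative and convex, and its right derivative $f_j'$ lies in $[0,1]$. If $z_j>0$, incentive compatibility gives $x_j(v)\le f_j'(z_j)$, so

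$$x_j(v)z_j-U(v)\le z_jf_j'(z_j)-f_j(z_j)+f_j(0)=\int_{(0,z_j]}y\,df_j'(y)=:R_j.$$

Set $R_j=0$ if $z_j\le0$. Then $R_j\ge0$, and independence gives

$$\mathbb E[R_j\mid v_{-j}]=\int_{(0,\infty)} y\,\mathbb P[z_j\ge y]\,df_j'(y)\le b_j(a_j).$$

If all $z_j\le0$, then $G\le0$. Otherwise, for an index $j$ maximizing $z_j$, we have $G\le R_j+\sum_{l\ne j}z_l^+$. In both cases,

$$G\le\sum_jR_j+\sum_j\sum_{l\ne j}z_l^+\,\mathbf 1[z_j\ge z_l].$$

Conditioning on $z_l$ shows that each term of the double sum has expectation at most $\mathbb P[z_l>0]\,b_j(a_j)\le\eta\,b_j(a_j)$. The claim follows. $\square$

### A.2 Proof of Lemma 2

*Proof.* For every $y$ we have $M_1(m)\le y+m\,\mathbb E[(X-y)^+]$, so $M_1(m)=o(m)$. VCG revenue lies between zero and the welfare. Hence $0\le\mathrm{VCG}(N)=o(\|N\|_1)$ as $\|N\|_1\to\infty$.

Let $\mathcal C$ be the set of pairs $(z',w')$ for which some random $N$ has $\mathbb E[N]\le z'$ and $\mathbb E[\mathrm{VCG}(N)]\ge w'$. This set is convex. It is also closed. Indeed, along a convergent sequence of pairs, the corresponding random vectors have bounded means, so a subsequence converges in distribution. Fatou's lemma preserves the bound on $\mathbb E[N]$. The revenues are uniformly integrable by the preceding estimate, so their expectations converge.

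Suppose that $(z,w)\notin\mathcal C$. By strict separation, there are $c$, $\mu$ and $\delta>0$ with

$$\mu w'-c\cdot z'\le\mu w-c\cdot z-\delta\qquad\text{for all }(z',w')\in\mathcal C.$$

Since $\mathcal C$ is preserved by increasing $z'$ and decreasing $w'$, we have $c\ge0$ and $\mu\ge0$. Since $(0,0)\in\mathcal C$ and $z\ge0$, we have $\mu>0$, and we rescale so that $\mu=1$. Thus every deterministic $N$ satisfies

$$\mathrm{VCG}(N)-c\cdot N\le w-c\cdot z-\delta.$$

Increasing all coordinates of $c$ slightly preserves this inequality with $\delta/2$ in place of $\delta$. This contradicts the hypothesis. $\square$

### A.3 Proof of Proposition 3

*Proof.* Let $\mathrm{rk}$ be the rank function of the matroid. In the enlarged market, the rank of a set of bidders is the rank of its set of types. For a set $T$ of bidders, call $e\in T$ a *coloop* of $T$ if $\mathrm{rk}(T\setminus e)<\mathrm{rk}(T)$, and let

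$$\nu(T)=\mathrm{rk}(T)-\#\{\text{coloops of }T\}.$$

Equivalently, $\nu(T)$ is the rank of the union of all circuits contained in $T$. In particular, $\nu$ is monotone under inclusion.

Let $T_y$ be the set of bidders with value above $y$. By the greedy algorithm, the maximum welfare is $w=\int_0^\infty\mathrm{rk}(T_y)\,dy$. Without bidder $e$, it is $w_{-e}=\int_0^\infty\mathrm{rk}(T_y\setminus e)\,dy$. The VCG payments sum to $w-\sum_e(w-w_{-e})$, and so

$$\mathrm{VCG}(N)=\int_0^\infty\mathbb E[\nu(T_y)]\,dy. \tag{3}$$

Fix $y\ge0$ and let $S=\{i:a_i>y\}$. By the construction of the greedy set, $I\cap S$ is a basis of $S$. Let $T^0$ consist of the bidders in $T_y$ whose types lie in $S$.

*Step 1: types whose cap is at most $y$.* Let $J$ be the set of types in $I\setminus S$ with at least two bidders in $T_y$. Two such bidders form a circuit. Let $Z\subseteq S$ be the set of types that occur in circuits of $T^0$. By submodularity, and since $(I\cap S)\cup J$ is independent,

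$$\nu(T_y)\ge\mathrm{rk}(Z\cup J)\ge\mathrm{rk}(Z)+\mathrm{rk}(S\cup J)-\mathrm{rk}(S)=\nu(T^0)+|J|. \tag{4}$$

*Step 2: types whose cap exceeds $y$.* Let $A\subseteq S$ be the set of types whose first copy has value above $y$, and define $A'$ in the same way using second copies. Let $D\subseteq I\cap S$ be the set of types for which at least two of the remaining $N_i-2$ copies have value above $y$. The three random sets are mutually independent. By hypothesis, $\mathbb P[i\in D]\ge1/2$ for every $i\in I\cap S$.

Form $T^1\subseteq T^0$ from the first copies of the types in $A$, the second copies of the types in $A'$, and two such remaining copies of each type in $D$. The copies chosen for $D$ are not coloops of $T^1$. Deleting a set that contains $h$ coloops lowers the rank by at least $h$. Hence at most $\mathrm{rk}(T^1)-\mathrm{rk}(A'\cup D)$ first copies and at most $\mathrm{rk}(T^1)-\mathrm{rk}(A\cup D)$ second copies are coloops. Therefore

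$$\nu(T^0)\ge\nu(T^1)\ge\mathrm{rk}(A\cup D)+\mathrm{rk}(A'\cup D)-\mathrm{rk}(S).$$

Given $A$, extend a basis of $A$ to a basis of $S$ using $\mathrm{rk}(S)-\mathrm{rk}(A)$ elements of $I\cap S$. Each of these lies in $D$ with probability at least $1/2$. Thus

$$\mathbb E[\mathrm{rk}(A\cup D)]\ge\tfrac12\big(\mathrm{rk}(S)+\mathbb E[\mathrm{rk}(A)]\big).$$

The same holds for $A'$, which has the same law as $A$. Consequently,

$$\mathbb E[\nu(T^0)]\ge\mathbb E[\mathrm{rk}(A)]. \tag{5}$$

*Step 3: integration.* The set $A$ has the law of $\{i:\min\{v_i,a_i\}>y\}$, so the right side of (5) integrates to $W(a)$. For $i\in I$ and $a_i\le y<p_i$, we have $\mathbb P[i\in J]\ge s(N_i,\mathbb P[v_i\ge p_i])$. Substituting (4) and (5) into (3) proves the proposition. $\square$

### A.4 Proof of Lemma 4

*Proof.* If $q=1$, then $m=2$ and both claims are immediate. Assume $q<1$, and put $\theta=\lambda/m\le q$. We have

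$$1-s(m,\theta)=(1-\theta)^{m-1}(1+\lambda-\theta).$$

The inequality $-\ln(1-\theta)\ge2\theta/(2-\theta)$ gives

$$-(m-1)\ln(1-\theta)\ge\frac{2(\lambda-\theta)}{2-\theta}=\lambda-\frac{\theta(2-\lambda)}{2-\theta}\ge\lambda-\theta(2-\lambda).$$

Also, $\ln(1+\lambda-\theta)\le\ln(1+\lambda)-\theta/(1+\lambda)$. Since $2-\lambda<1/(1+\lambda)$, these bounds yield $1-s(m,\theta)\le(1+\lambda)e^{-\lambda}$. Hence $s(m,q)\ge\psi(\lambda)>1/2$.

For the second claim, write $(m+1)q=\lambda+h$ with $0\le h\le2q$. We have $\psi''(x)=(1-x)e^{-x}\ge-e^{-2}$. By Lemma 7(i), Taylor's theorem and (1),

$$s(m+2,q)\ge\psi(\lambda+h)\ge\frac{\lambda+h}\kappa-\frac{h^2}{2e^2}\ge\frac{mq}\kappa+\frac q\kappa-\frac{2q^2}{e^2}.$$

This is at least $mq/\kappa$, because $\kappa<e^2/2$. $\square$

### A.5 Proof of Lemma 5

*Proof.* We first show that (2) remains true when $q$ is increased. Consider $m$ independent trials with success probability $q$. Let $B$ count all successes, and let $B'$ count those among the first $n$ trials. The numbers $h_j=\mathbb E[\min\{k,B'\}\mid B=j]$ lie in $[0,k]$ and do not depend on $q$.

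For $q<1$, the left side of (2) minus the right side, divided by $q^k(1-q)^{m-k}$, equals

$$\sum_{j=0}^m\binom mj\big(k\,\mathbf 1[j>k]-h_j\big)\Big(\frac q{1-q}\Big)^{j-k}.$$

The coefficients are non-positive for $j\le k$ and non-negative for $j>k$, so every term is non-decreasing in $q$. Thus (2) holds for all larger success probabilities, including $1$ by continuity.

Now write $\bar F(y)=\mathbb P[X_1>y]$. Then

$$kM_{k+1}(m)=\int_0^\infty k\,\mathbb P[\mathrm{Binomial}(m,\bar F(y))>k]\,dy,\qquad W(a)=\int_0^a\mathbb E[\min\{k,\mathrm{Binomial}(n,\bar F(y))\}]\,dy.$$

For $y<p$ we have $\bar F(y)\ge q$. Hence the first integrand is at least the second on $[0,a)$, and at least $k\,\mathbb P[\mathrm{Binomial}(m,q)>k]$ on $[a,p)$. $\square$

### A.6 Proof of Theorem 1

*Proof.* Fix $c$. Let $a_i$ be the smallest $a\ge0$ with $b_i(a)\le\kappa c_i$, and let $I$ be the greedy set. For $i\in I$ we have $a_i>0$, so $b_i(a_i)=\kappa c_i$. Let $p_i$ be an optimal price for $a_i$, and put

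$$q_i=\mathbb P[v_i\ge p_i]>0,\qquad m_i=\lceil\lambda/q_i\rceil.$$

Take $N_i=m_i+2$ for $i\in I$, and $N_i=2$ otherwise. By Lemma 4, Proposition 3 applies and gives

$$\mathrm{VCG}(N)\ge W(a)+\sum_{i\in I}(p_i-a_i)\frac{m_iq_i}\kappa=W(a)+\sum_{i\in I}m_ic_i=W(a)+c\cdot N-2\sum_ic_i.$$

Proposition 1 gives $W(a)\ge\mathrm{OPT}-\kappa\sum_ic_i$. This proves (a), and Lemma 2 gives (b).

*Optimality.* By Lemma 2, statement (a) with any constant implies (b) with the same constant. So suppose that (b) holds with a constant $K$ for all markets with two bidders and a single unit. Fix $\gamma\in(0,1/2)$ and an integer $L\ge2$. Put $\beta=\gamma^{L+1}/(1+K)$, and choose $\eta$ as in Lemma 7(iv).

Bidder 1 has value $1+\beta/\eta$ with probability $\eta$, and value $1$ otherwise. Bidder 2 has value $1$ with probability $1-\gamma$, and value $0$ otherwise. Consider the following truthful mechanism. If bidder 2 reports $0$, sell to bidder 1 at price $1$. Otherwise, offer bidder 1 the price $1+\beta/\eta$, and sell to bidder 2 at price $1$ if she declines. This shows that $\mathrm{OPT}\ge1+(1-\gamma)\beta$.

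If $N_1\le1$ and all copies of bidder 2 have value zero, the second-price auction earns nothing. Hence

$$\mathrm{VCG}(N)\le1-\gamma^{N_2}\mathbf 1[N_1\le1]+\beta\,s(N_1,\eta)/\eta.$$

For the random $N$ given by (b), Lemma 7(iv) now yields

$$\gamma^L\,\mathbb P[N_1\le1,\,N_2\le L]+(1-\gamma)\beta\le\beta\Big(\gamma+\frac{1+\gamma}\kappa\,\mathbb E\big[N_1\mathbf 1[N_1>L]\big]\Big).$$

The right side is at most $\beta(1+K)=\gamma^{L+1}$. We deduce that

$$\mathbb P[N_1\le1,\,N_2\le L]\le\gamma,\qquad \mathbb E\big[N_1\mathbf 1[N_1>L]\big]\ge\kappa\,\frac{1-2\gamma}{1+\gamma}.$$

By Markov's inequality, $\mathbb P[2\le N_1\le L]\ge1-\gamma-2K/L$. Therefore

$$K\ge\mathbb E[N_1]\ge2\Big(1-\gamma-\frac{2K}L\Big)+\kappa\,\frac{1-2\gamma}{1+\gamma}.$$

Letting $L\to\infty$ and $\gamma\to0$ gives $K\ge\kappa+2$. $\square$

### A.7 Proof of Theorem 2

*Proof.* By Lemma 2, applied with a single type, it suffices to find for each $c>0$ an integer $m$ with

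$$M_2(m)-cm\ge\mathrm{OPT}(n)-c\big((\kappa+\rho)n+2\big). \tag{6}$$

If $b(0)\le\kappa c$, then Proposition 1 gives $\mathrm{OPT}(n)\le n\kappa c$, and $m=0$ works. Otherwise, choose $a$ with $b(a)=\kappa c$, an optimal price $p$, and $q=\mathbb P[X_1\ge p]$. Proposition 1 gives $\mathrm{OPT}(n)\le W(a)+n\kappa c$. If $q=1$, then $M_2(2)\ge a\ge W(a)$, and $m=2$ works.

Assume $q<1$, and put $u=-\ln(1-q)\ge q$. Let $x$ be the smallest number with $x\ge\lambda$ and $x-\ln(1+x)\ge nu$. Take $m=\lceil x/u\rceil+1>n$. By Lemma 7(i),

$$s(m,q)\ge\psi(x)\ge1-(1-q)^n.$$

Lemma 5 with $k=1$ therefore applies. Since $p-a=\kappa c/q\ge\kappa c/u$, it gives

$$M_2(m)-cm\ge W(a)-2c-c\,\frac{x-\kappa\psi(x)}u.$$

If $x=\lambda$, the last numerator is zero. Otherwise $x-\ln(1+x)=nu$, so the numerator is at most $\rho nu$. This proves (6).

*Optimality.* Let $x$ attain the maximum defining $\rho$. For a given $n$, set

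$$\tau=x-\ln(1+x),\qquad q=1-e^{-\tau/n},\qquad c=\psi'(x)\tau/n,\qquad\beta=\kappa c.$$

With $U$ uniform on $[0,1]$ and $0<\eta<q$, let

$$X=\mathbf 1[U\le q]+(\beta/\eta)\,\mathbf 1[U\le\eta].$$

Allocate the item uniformly among the bidders with the highest positive value. Let $w_1\le w_2$ be the interim winning probabilities at values $1$ and $1+\beta/\eta$. Charge interim payments $w_1$ and $w_2+(w_2-w_1)\beta/\eta$ at these values, and nothing at value zero. This is incentive compatible and individually rational. The item is sold with probability $1-e^{-\tau}=\psi(x)$, so

$$\mathrm{OPT}(n)\ge\psi(x)+n\beta(w_2-w_1).$$

As $\eta\to0$, we have $n(w_2-w_1)\to n-\psi(x)/q$.

The function equal to $z/\kappa$ on $[0,\lambda]$ and to $\psi(z)$ afterwards is concave and majorizes $\psi$. Hence the tangent to $\psi$ at $x$ lies above $\psi$ on $[0,\infty)$. Its intercept is $h=\psi(x)-cnx/\tau\ge0$. By Lemma 7(ii),

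$$s(m,q)\le\psi(m\tau/n)\le h+cm.$$

Now $M_2(m)=s(m,q)+\beta s(m,\eta)/\eta$. Fix $\gamma>0$ and $L\ge1/(\gamma c)$, and take $\eta$ small enough for Lemma 7(iv). We use the last display for $m\le L$, and $s(m,q)\le1\le\gamma cm$ for $m>L$. This gives

$$M_2(m)\le h+\beta\gamma+(1+2\gamma)cm\qquad\text{for all }m.$$

Thus $\mathbb E[M_2(N)]\ge\mathrm{OPT}(n)$ forces

$$(1+2\gamma)\,\mathbb E[N]\ge nx/\tau+\kappa\big(n(w_2-w_1)-\gamma\big).$$

Letting $\eta\to0$ and then $\gamma\to0$, any bound on $\mathbb E[N]$ valid for all $F$ is at least $nx/\tau+\kappa(n-\psi(x)/q)$. Since $nq\to\tau$, this is $(\kappa+\rho-o(1))n$. $\square$

### A.8 Proof of Theorem 3

*Proof.* Fix $c\in\mathbb R_{>0}^n$, and define

$$\alpha_{ij}=\min\{a\ge0:b_{ij}(a)\le\kappa c_i\},\qquad\beta_{ij}=\min\{y\ge0:\mathbb P[v_{ij}>y]\le1/d\}.$$

Note that $\mathbb P[v_{ij}\ge\beta_{ij}]\ge1/d$. Use the caps $a_{ij}=\max\{\alpha_{ij},\beta_{ij}\}$. Proposition 1 with $\eta=1/d$ gives

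$$\mathrm{OPT}\le W(a)+\kappa(2d-1)\sum_ic_i.$$

Let $I_j$ be the greedy set for item $j$. If $i\in I_j$ and $\alpha_{ij}>\beta_{ij}$, then $b_{ij}(a_{ij})=\kappa c_i$. In this case, let $p_{ij}$ be an optimal price and put $m_{ij}=\lceil\lambda/\mathbb P[v_{ij}\ge p_{ij}]\rceil$. In all other cases, put $p_{ij}=a_{ij}$ and $m_{ij}=0$. Take

$$N_i=2+2d+\sum_jm_{ij}.$$

By Lemma 4, the hypothesis of Proposition 3 holds for every item. Indeed, for $i\in I_j$, either $m_{ij}>0$, or $a_{ij}=\beta_{ij}$ and $N_i-2\ge2d\ge\lceil\lambda d\rceil$. Since VCG separates across items, the calculation in Appendix A.6 gives

$$\mathrm{VCG}(N)\ge W(a)+\sum_{i,j}m_{ij}c_i=W(a)+c\cdot N-(2+2d)\sum_ic_i.$$

As $2+2d+\kappa(2d-1)<9d$, Lemma 2 proves the upper bound.

For the lower bound, take one bidder whose value for item $j$ is $1/\eta_j$ with probability $\eta_j=\theta^{2j}$, and zero otherwise. Separate posted prices give $\mathrm{OPT}\ge d$. For each $m$, at most one $j$ has $m\eta_j\in(\theta,1/\theta)$. Apply Lemma 7(ii) to that index and Lemma 7(iii) to the others. Uniformly in $m$, as $\theta\to0$,

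$$\mathrm{VCG}(m)=\sum_j\frac{s(m,\eta_j)}{\eta_j}\le m\Big(\frac{1+o(1)}\kappa+d\theta\Big).$$

Hence $\mathbb E[N]\ge(1-o(1))\kappa d$ is necessary. $\square$

### A.9 Proof of Proposition 6

*Proof.* Fix an integer $T\ge8K$ and put $\varepsilon=2^{-T}$. For an integer $L\ge1$, let $\beta=\varepsilon/(8KL)$. Let $\xi_1,\dots,\xi_L\in[0,1]$ be i.i.d. with $\mathbb P[\xi_i>y]=\min\{1,\beta/y\}$ for $0<y<1$. Their sum has mean at least $L\beta\ln(1/\beta)$, which tends to infinity with $L$, and its variance is at most its mean. By Chebyshev's inequality, we can fix $L$ such that

$$\mathbb P\Big[\sum_{i=1}^L\xi_i\le2\Big]\le\frac\varepsilon{16}.$$

Take a cycle with $2(L+1)$ edges, whose perfect matchings are $P=\{0,1,\dots,L\}$ and $Q$. The value of each edge is $L$ plus a *bonus*:

- Edge $0$ has bonus $0$ or $1$ with equal probability.
- Edge $i\in\{1,\dots,L\}$ has bonus $\xi_i$.
- One edge of $Q$ has bonus $1-\varepsilon$, and the others have bonus $0$.

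Put $H=L(L+1)$. Every non-perfect matching has weight at most $H$, and $Q$ has weight $G=H+1-\varepsilon$.

Offer edge $0$ the price $L+1$. If it accepts, serve the rest of $P$ at price $L$ each. Otherwise, serve $Q$ at its known values. This gives $\mathrm{OPT}\ge G+\varepsilon/2$.

We claim that every deterministic $N$ satisfies

$$\mathrm{VCG}(N)\le G+\frac{\varepsilon N_0}T+\beta\sum_{i=1}^LN_i+\frac{3\varepsilon}{16}. \tag{7}$$

If some type in $P$ is absent, the welfare is at most $G$ and (7) holds. Otherwise, let $Y_i$ and $Z_i$ be the largest and second largest bonuses of type $i\in P$, with $Z_i=0$ if $N_i=1$. The event $\sum_{i=1}^LY_i\le2$ has probability at most $\varepsilon/16$, and on this event the revenue is at most $H+3$.

Outside this event, VCG selects $P$, with welfare $w>H+2$. After the winner of type $i$ is removed, the optimal welfare is at most $\max\{G,\,w-Y_i+Z_i\}=w-Y_i+Z_i$. She therefore pays at most $L+Z_i$. It follows that

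$$\mathrm{VCG}(N)\le H+\sum_{i=0}^L\mathbb E[Z_i]+\frac{3\varepsilon}{16}.$$

For $i\ge1$, $\mathbb E[Z_i]$ is the revenue of a second-price auction on $N_i$ copies of $\xi_i$. By Proposition 1 with zero caps, it is at most $\beta N_i$. Moreover,

$$\mathbb E[Z_0]\le1-2^{-N_0}\le1-\varepsilon+\varepsilon N_0/T,$$

as one sees by considering $N_0\le T$ and $N_0>T$ separately. This proves (7). If $\mathbb E[N_i]\le K$ for all $i$, we conclude that $\mathbb E[\mathrm{VCG}(N)]\le G+7\varepsilon/16<\mathrm{OPT}$. $\square$

### A.10 Proof of Theorem 4

*Proof.* In this proof, $X_j$ denotes a value drawn from $F_j$. Let $\omega_j$ be the supremum of its support, and let $d_j$ be the number of items with distribution $F_j$. Call item $j$ *flat* if $F_j$ has an atom at $\omega_j$. Fix $\varepsilon>0$, and let $t>0$ be a parameter tending to zero.

For a flat item, put $a_j=p_j=\omega_j$, so that $b_j(a_j)=0$. For any other item, $b_j$ is positive below $\omega_j$ and tends to zero at $\omega_j$. For small $t$, choose $a_j$ with $b_j(a_j)=t/d_j$, an optimal price $p_j$, and $q_j=\mathbb P[X_j\ge p_j]$. Make the same choices for items with the same distribution. As $t\to0$, we have $a_j\to\omega_j$, and hence

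$$\eta:=\max_j\mathbb P[X_j>a_j]\to0.$$

Let $q$ be the minimum of $q_j$ over the non-flat items, so that $0<q\le\eta$. If all items are flat, put $q=t$. In either case $q\to0$, so for small $t$ we have $q\le\mathbb P[X_j\ge p_j]$ for every $j$.

Let $\lambda_k$ attain the minimum defining $\kappa_k$, and set

$$m=\lceil\lambda_k/q\rceil,\qquad n=\Big\lfloor\frac m{(1+\varepsilon)r\kappa_k}\Big\rfloor,\qquad \pi=k\,\mathbb P[\mathrm{Binomial}(m,q)>k].$$

By Poisson convergence, $\pi\to\lambda_k/\kappa_k$, while $rnq\to\lambda_k/((1+\varepsilon)\kappa_k)$. Thus, for small $t$,

$$\pi\ge\big(1+(d-1)\eta\big)\,rnq. \tag{8}$$

In particular $\pi\ge nq$, which implies (2). Applying Lemma 5 to every item gives

$$V(m)\ge W(a)+\pi\sum_j(p_j-a_j).$$

If all items are flat, Proposition 1 gives $\mathrm{OPT}(n)\le W(a)\le V(m)$. Otherwise, choose $j$ with $q_j=q$. The $d_j$ items with distribution $F_j$ contribute $d_j(p_j-a_j)=t/q$ to the sum. Since $\sum_jb_j(a_j)\le rt$, inequality (8) and Proposition 1 give

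$$V(m)\ge W(a)+\big(1+(d-1)\eta\big)\,rnt\ge\mathrm{OPT}(n).$$

As $t\to0$, we have $n\to\infty$ and $m/n\to(1+\varepsilon)r\kappa_k$. Since $\varepsilon$ is arbitrary, the upper bound follows.

*Optimality.* Partition the items into $r$ non-empty classes, indexed by the residues $g$ modulo $r$, and let $n_g$ be the size of class $g$. An item in class $g$ has value distributed as

$$\frac1{n_g}\sum_{\substack{l\ge1\\ l\equiv g\ (\mathrm{mod}\ r)}}\frac{2^{l^2}}{l^2}\,\mathbf 1\big[U\le2^{-l^2}\big],$$

where $U$ is uniform on $[0,1]$. The expectation is finite because $\sum_ll^{-2}<\infty$. Since the value is non-increasing in $U$,

$$V(m)=\sum_{l\ge1}\frac{2^{l^2}}{l^2}\,k\,\mathbb P\big[\mathrm{Binomial}(m,2^{-l^2})>k\big].$$

Write $m=2^{\sigma^2}$ with $\sigma\ge0$. By Lemma 7(iii), the $l$-th term is at most $km\,l^{-2}\,2^{-|\sigma^2-l^2|}$. Let $l_0$ be an integer nearest to $\sigma$. For $l\ne l_0$ we have $|\sigma^2-l^2|\ge\sigma/2$, so these terms sum to $O(m2^{-\sigma/2})=o(m/\sigma^2)$. Bounding the term $l_0$ by Lemma 7(ii), we obtain

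$$V(m)\le(1+o(1))\,\frac m{\kappa_k\log_2m}. \tag{9}$$

Now write $n=2^{\sigma^2}$. For each class $g$, choose $l\equiv g\pmod r$ in $[\sigma+1,\sigma+r+1)$. Offer one unit of each item of that class to the bidders in a fixed order, at price $2^{l^2}/(n_gl^2)$. Since $n2^{-l^2}\to0$, each such unit sells with probability $(1-o(1))n2^{-l^2}$. Each class therefore earns $(1-o(1))n/\sigma^2$, and

$$\mathrm{OPT}(n)\ge(1-o(1))\,\frac{rn}{\log_2n}. \tag{10}$$

As $V$ is non-decreasing, (9) and (10) imply $\liminf_nm(n)/n\ge r\kappa_k$.

Finally, take $m=2^{h^2+h}$ for a large integer $h$. Then $|\log_2m-l^2|\ge h$ for every $l$, so $V(m)=O(m2^{-h})=o(m/\log m)$. For any fixed $D\ge1$, estimate (10) gives $V(m)<\mathrm{OPT}(\lfloor m/D\rfloor)$ for all large $h$. Hence $\limsup_nm(n)/n=\infty$. $\square$

### A.11 Auxiliary Lemma

**Lemma 7.** *Let $m,k\ge1$, $q\in(0,1)$, $u=-\ln(1-q)$ and $B\sim\mathrm{Binomial}(m,q)$.*

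*(i) $s(m,q)\ge\psi((m-1)u)\ge\psi((m-1)q)$.*

*(ii) $\mathbb P[B>k]\le\mathbb P[\mathrm{Poisson}(mu)>k]\le mu/(k\kappa_k)$.*

*(iii) $\mathbb P[B>k]\le\min\{1,(mq)^2\}$.*

*(iv) Given $\gamma>0$ and $L>0$, every sufficiently small $\eta>0$ satisfies*

$$\frac{s(m,\eta)}\eta\le\gamma+\frac{1+\gamma}\kappa\,m\,\mathbf 1[m>L]\qquad\text{for all }m\ge0.$$

*Proof.* Part (i) follows from $1-s(m,q)=e^{-(m-1)u}(1+(m-1)q)$, the inequality $q\le u$, and the monotonicity of $\psi$.

For (ii), a Bernoulli variable with mean $q$ has the law of $\min\{1,\mathrm{Poisson}(u)\}$. Summing $m$ independent copies gives the first inequality, and the second is the definition of $\kappa_k$.

Part (iii) is a union bound over pairs of trials.

For (iv), take $\eta$ so small that $L^2\eta\le\gamma$ and $-\ln(1-\eta)\le(1+\gamma)\eta$. Then apply (iii) for $m\le L$ and (ii) for $m>L$, both with $k=1$. $\square$
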